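# Approximation of relatively quasi-nonexpansive mappings by generalized projections and by the resolvents of two convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E$ be $L^p[0,1]$ or $\ell_p$, where $1<p<\infty$ and $p\ne2$, and let $\Theta\subset E$ be nonempty, compact and convex. We prove that every continuous relatively quasi-nonexpansive mapping with fixed point set $\Theta$ is a limit, uniformly on compact sets, of products of generalized projections onto half-spaces containing $\Theta$. If the closed span of $\Theta$ has infinite codimension, two fixed convex functions suffice: both are minimized exactly on $\Theta$, and their alternating proximal point algorithm approximates every such mapping through the choice of step sizes alone. The two theorems are proved for a wider class of spaces and sets, and both fail in Hilbert spaces. As applications, we determine the bounded symmetric closed convex subsets of $\ell_p$ for which the first theorem holds, and we show that no continuous metric makes all the resolvents of the two functions nonexpansive.

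**Keywords** Generalized projection · Maximal monotone operator · Resolvent · Relatively quasi-nonexpansive mapping · Proximal point algorithm

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25

## 1 Introduction

Many algorithms for monotone inclusions, variational inequalities and equilibrium problems are built by composing resolvents. The basic example is the proximal point algorithm [19]. In a Hilbert space every such composition is nonexpansive. In a Banach space the analysis relies instead on an inequality comparing the iterate with a solution. We ask whether the compositions satisfy anything more than this inequality.

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The *generalized projection* $\Pi_Cx$ onto a nonempty closed convex set $C$ is the minimizer of $\phi(\cdot,x)$ on $C$. The *resolvents* of a maximal monotone operator $B$ are the mappings $J_r=(J+rB)^{-1}J$, $r>0$. If $B=\partial f$ for a proper lower semicontinuous convex function $f$, we write
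$$J^f_rx=\operatorname*{argmin}_{y\in E}\{rf(y)+\tfrac12\phi(y,x)\}.$$

Let $\Theta\subset E$ be nonempty, closed and convex. We call a mapping $T$, defined on a subset of $E$, *$\Theta$-Fejér* if
$$\phi(z,Tx)\le\phi(z,x)\quad\text{for all }z\in\Theta\text{ and all }x\text{ in its domain}.\tag{1.1}$$
It is *relatively quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and (1.1) holds for $\Theta=F(T)$. Resolvents of operators with $\Theta\subset B^{-1}0$ are $\Theta$-Fejér, and so are their products.

In 2005, Matsushita and Takahashi [14] proved a strong convergence theorem for relatively nonexpansive mappings. In 2009, Qin et al. [18] treated closed relatively quasi-nonexpansive mappings together with an equilibrium problem. In 2013, Saewan et al. [20] studied a shrinking projection method whose inner step is
$$z_n=F_{r_n}x_n,\qquad y_n=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTJ_{r_n}z_n\big),\qquad u_n=K_{r_n}y_n.\tag{1.2}$$
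Here $T$ is relatively quasi-nonexpansive, and $F_r$, $J_r$, $K_r$ are the resolvents of a variational inequality, a maximal monotone operator and an equilibrium problem with a common solution. All three are resolvents of maximal monotone operators [3], and they share one parameter $r_n$. Step 2 of the proof in [20] refers to the nonexpansiveness of $J_{r_n}$, but what it uses is (1.1), exactly as for $T$. This suggests the following question.

**Question** Is the mapping $T$ in (1.2) more general than the resolvents around it? Can a few fixed operators with common zeros reproduce every $T$ when only the parameters $r_n$ vary?

Single resolvents are well understood: they are the mappings of firmly nonexpansive type (Kohsaka and Takahashi [10], Bauschke et al. [4]). It is also classical that nonexpansive retractions are scarce outside Hilbert spaces (Bruck [6]). The closest results on products concern Hilbert spaces. In 1999, Oikhberg [16] studied which linear operators are products of orthogonal projections. Following Hundal [7], Paszkiewicz [17], Kopecká and Müller [11] and Kopecká and Paszkiewicz [12] simulated many projections by a few in order to make one orbit diverge. In 2025, Murari et al. [15], building on Anil et al. [2], approximated scalar 1-Lipschitz functions by compositions of explicit gradient steps. All of these products are nonexpansive. We know of no published description of the closure of the products of resolvents with prescribed common zeros in a non-Hilbert space.

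Our results hold for the following sets.

**Definition 1.1** A nonempty closed convex set $\Theta\subset E$ is *thin* if it contains no line and there are $q\in(1,\infty)\setminus\{2\}$ and $v_n\in E^*$ such that
$$\lim_n\|\xi+v_n\|^q=\|\xi\|^q+1\quad(\xi\in E^*),\qquad\lim_n\,\sup_{z\in\Theta}|\langle z,v_n\rangle|=0.\tag{1.3}$$

This restricts the space as well as the set. In an infinite-dimensional $L^p$ space with $p\ne2$, every nonempty compact convex set is thin (Sect. 4.1).

In this paper, we show that for a thin set $\Theta$ the inequality (1.1) is the only constraint. Every continuous $\Theta$-Fejér mapping on a compact set is a uniform limit of products of generalized projections onto half-spaces containing $\Theta$ (Theorem 3.1). If $E$ is separable and the closed span of $\Theta$ has infinite codimension, the resolvents of two fixed convex functions, used with a common parameter as in (1.2), already suffice (Theorem 3.2). Approximation fails for proper subsets with relative interior in a closed affine subspace of finite codimension (Theorem 3.4).

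Three ideas are borrowed. The slow turning of a projection in Lemma 2.4, and the nested subspaces with rapidly decreasing tilts in Theorem 3.2, adapt devices from [7, 11, 12, 17]. The lattice argument in Lemma 2.7 is of the kind used in [2, 15]. The main difficulty is that an orbit can never recover a decrease of $\phi(z,\cdot)$, so nearby points must be separated almost without loss. Lemmas 2.5 and 2.8 achieve this.

## 2 Preliminaries

The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We use the following known results.

**Lemma 2.1** [1, 8, 9]

1. If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.
2. $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$ for $y\in C$.
3. Resolvents, and in particular generalized projections, are uniformly continuous on bounded sets.

**Lemma 2.2** [21] *Let $K$ be compact. A vector sublattice of $C(K)$ whose members take arbitrary values at any one or two given points is dense.*

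**Lemma 2.3** [5, 13] *Let $\mathcal O$ be an open subset of a Banach space, $b$ a locally Lipschitz vector field on $\mathcal O$, and $\mathcal R\subset\mathcal O$ relatively closed. Suppose that $\operatorname{dist}(x+\tau b(x),\mathcal R)=o(\tau)$ as $\tau\downarrow0$ for every $x\in\mathcal R$. Then every solution of $x'=b(x)$ in $\mathcal O$ that starts in $\mathcal R$ remains in $\mathcal R$.*

We say that $S_n\to S$ *continuously* if $S_nx_n\to Sx$ whenever $x_n\to x$. Such convergence passes to compositions and is uniform on compact sets.

For the rest of this section, fix $q\in(1,\infty)\setminus\{2\}$ and a nonempty closed convex set $\Theta\subset E$ containing no line. We work in dual variables, with auxiliary coordinates. Put
$$V=E^*\oplus_q\ell_q,\qquad h(\xi)=\tfrac12\|\xi\|^2,\qquad m(v)=\inf_{z\in\Theta}\langle z,v\rangle,$$
where $\Theta$ annihilates $\ell_q$. The space $V$ is uniformly convex and uniformly smooth, $\nabla h=J^{-1}$ on $E^*$, and $m$ is concave and positively homogeneous. For $\xi=Jx$ and $\xi+w=JTx$, condition (1.1) reads
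$$h(\xi+w)-h(\xi)\le m(w).\tag{2.1}$$

A *coordinate* is a unit basis vector of $\ell_q$. For a finite set $I$ of coordinates, let $V_I=E^*+\operatorname{span}I$. If $\xi\ne0$ has $e$-coordinate $s\ge0$, then
$$\langle\nabla h(\xi),e\rangle=\|\xi\|^{2-q}s^{q-1}.\tag{2.2}$$

For $v\ne0$ in some $V_I$ and a real number $c\le m(v)$, define
$$P_{v,c}\,\xi=\xi+tv,\qquad t=\operatorname*{argmin}_{t\ge0}\{h(\xi+tv)-ct\}.$$
This is jointly continuous in $(v,c,\xi)$. For $v\in E^*$, its restriction to $E^*$ is $J\Pi_DJ^{-1}$, where $D=\{x:\langle x,v\rangle\ge c\}\supset\Theta$.

A mapping on a compact subset of some $V_I$ is *attainable* if it is a uniform limit of finite products of mappings $P_{v,c}$. Compositions and uniform limits of attainable mappings are attainable.

For finitely supported $v\in\ell_q$, the product $Q_v=P_{-v,0}P_{v,0}$ minimizes the norm on the line $\xi+\mathbb Rv$. If $e\neq e'$ are coordinates and $s,s'$ are their values, then:

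- $Q_e$ replaces $s$ by $0$; we say that it *erases* $e$.
- $P_{e,0}$ replaces $s$ by $s_+=\max\{s,0\}$.
- $Q_{e'}Q_{e\mp e'}$ replaces $(s,s')$ by $((s\pm s')/2,\,0)$.

These operations leave everything else unchanged. Put $N_v=\{\xi:\langle\nabla h(\xi),v\rangle=0\}$.

**Lemma 2.4** *Let $u,v\in\ell_q$ be finitely supported and linearly independent, with span $W$. For each $\xi\in N_u$ there is exactly one point $R_{u,v}\xi\in N_v\cap(\xi+W)$ such that*
$$\|R_{u,v}\xi\|=\|\xi\|,\qquad\operatorname{sgn}\langle\nabla h(R_{u,v}\xi),u\rangle=\operatorname{sgn}\langle\nabla h(\xi),v\rangle .$$
*The mapping $R_{u,v}$ has inverse $R_{v,u}$ and is attainable on compact subsets of $N_u\cap V_I$.*

*Proof* The level set of $h$ through $\xi$ in the plane $\xi+W$ is either a point or a smooth strictly convex closed curve. In the second case the curve has two tangents parallel to $v$, and $\langle\nabla h,u\rangle$ has opposite signs at the points of contact. This gives existence, uniqueness and the inverse.

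Let $w_j=(1-j/n)u-(j/n)v$, $\xi_0=\xi$ and $\xi_j=Q_{w_j}\xi_{j-1}$ for $1\le j\le n$. Since $\xi_{j-1}\in N_{w_{j-1}}$, convexity gives
$$0\le h(\xi_{j-1})-h(\xi_j)\le\frac Cn\|\xi_j-\xi_{j-1}\|,$$
with $C$ uniform for bounded $\xi$. The middle term is half the functional $\phi$ of $V$ at $(\xi_{j-1},\xi_j)$. By Lemma 2.1, the steps tend to zero uniformly. Summation then gives $h(\xi_0)-h(\xi_n)\to0$ uniformly.

Now let the starting points vary with $n$ and converge to $\xi$. All the points $\xi_j$ approach the level set above, and the end points lie in $N_v$. If the level set is a point, we are done. Otherwise $\nabla h|_W$ is bounded away from zero near it. Since $\xi_j\in N_{w_j}$, so is $\langle\nabla h(\xi_j),u+v\rangle$. The steps are small, so this number has constant sign. It equals $\langle\nabla h(\xi_0),v\rangle$ for $j=0$ and $\langle\nabla h(\xi_n),u\rangle$ for $j=n$. Hence the products converge continuously to $R_{u,v}$. □

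The next lemma is the only place where $q\ne2$ is used. Fix two coordinates $e_0,e_1$ and let $U$ be their span.

**Lemma 2.5** *There are $\Lambda>0$, $\beta\in(0,1)$ and a positively homogeneous norm-preserving homeomorphism $A$ of $U$ such that $Ae_0=e_0$ and*
$$A(e_0+se_1)=(1+o(1))e_0+(\Lambda+o(1))s^\beta e_1\qquad(s\downarrow0).\tag{2.3}$$
*The mappings that apply $A$ or $A^{-1}$ to the $U$-component, and leave the other components unchanged, are attainable on compact subsets of every $V_I$.*

*Proof* Let $u\in U$ be a unit vector on neither axis, and let $\ell$ be its norming functional. Define
$$\Psi_u(b)=\ell(b)e_0+\operatorname{sgn}\det(u,b)\,\big(\|b\|^q-|\ell(b)|^q\big)^{1/q}e_1,\qquad b\in U.$$
This is a positively homogeneous homeomorphism preserving norm and orientation, and $\Psi_u(u)=e_0$.

Choose $v\in U$ with $\ell(v)=0$ and $\det(u,v)>0$, and choose an unused coordinate $e$. The set $N_v$ consists of the points whose $U$-component lies in $\mathbb Ru$. Hence $R_{e,v}$ replaces $b$ by
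$$\ell(b)u+\operatorname{sgn}\det(u,b)\big(\|b\|^q-|\ell(b)|^q\big)^{1/q}e .$$
Next, one of $R_{v,\pm e_1}$ replaces $tu$ by $te_0$. Finally, $R_{e_1,e}$ moves the value of $e$ to $e_1$. By Lemma 2.4, both $\Psi_u$ and its inverse are attainable.

On the unit circle of $U$, the functional $\ell$ is a $C^1$ local parameter away from $\pm u$, and the $e_0$-coordinate is one away from $\pm e_0$. So $\Psi_u$ is a local $C^1$-diffeomorphism of the circle away from $\pm u$. At $u$ we have $\|u+tv\|^q=1+(a+o(1))t^2$ with $a>0$, because neither coordinate of $u$ vanishes. Thus
$$\Psi_u(u+tv)=e_0+(a+o(1))^{1/q}\,t^{2/q}e_1\qquad(t\downarrow0).$$

Take $u=2^{-1/q}(e_0+e_1)$ and $u'=\Psi_u(e_0)$. The $e_0$-coordinate of the unit vector $u'$ is $2^{1/q-1}\in(0,1)$, so $u'$ lies on neither axis. The mapping $\Psi_{u'}\Psi_u$ fixes $e_0$ and satisfies (2.3) with exponent $2/q$. Let $A$ be this mapping if $q>2$, and its inverse if $q<2$. □

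For $w\in V_I$, a real number $c\le m(w)$ and $\xi\in V_I\setminus\{0\}$, put
$$f_{w,c}(\xi)=\Big(\|\xi\|^{q-2}\big(c-\langle\nabla h(\xi),w\rangle\big)_+\Big)^{1/(q-1)}.$$
In the next three lemmas, all limits are uniform in $\xi\in K$.

**Lemma 2.6** *Let $K\subset V_I\setminus\{0\}$ be compact and let $e\notin I$ be a coordinate. Suppose that $\xi_\delta\to\xi$ as $\delta\downarrow0$, and that the $e$-coordinate of $\xi_\delta$ is $\delta g_\delta(\xi)$, where $0\le g_\delta\to g\in C(K)$. Then*
$$P_{\delta^qw+\delta e,\ \delta^qc}\;\xi_\delta=\xi_\delta+t_\delta(\delta^qw+\delta e),\qquad t_\delta\to(f_{w,c}-g)_+ .$$

*Proof* Consider the derivative of the convex function that $t_\delta$ minimizes, divided by $\delta^q$. By (2.2), it converges, uniformly for bounded $t\ge0$, to
$$\langle\nabla h(\xi),w\rangle-c+\|\xi\|^{2-q}(g(\xi)+t)^{q-1}.$$
This is strictly increasing in $t$, and the least $t\ge0$ at which it is nonnegative is $(f_{w,c}-g)_+$. □

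**Lemma 2.7** *Let $K\subset V_I\setminus\{0\}$ be compact with $\nabla h(K)\cap\Theta=\emptyset$. Let $f_1,\dots,f_n\in C(K)$, and let $d_1,\dots,d_n$ be distinct coordinates outside $I$. There are $\tilde f_i\in C(K)$, as close to $f_i$ as we wish, and products $S_\delta$ of mappings $P_{v,c}$ such that*
$$S_\delta\xi=\xi+\eta_\delta(\xi)+\delta\sum_i\big(\tilde f_i(\xi)+o(1)\big)d_i,\qquad\eta_\delta(\xi)\in V_I,\quad\eta_\delta=O(\delta^q).$$

*Proof* Let $\mathcal L$ be the vector lattice generated by the functions $f_{w,c}$ on $K$. We first show that $\mathcal L$ is dense.

If $\xi\in K$ and $x=\nabla h(\xi)$, separation gives $w\in V_I$ with $\langle x,w\rangle<m(w)$. So some $f_{w,c}$ is positive at $\xi$. Let $\xi'\ne\xi$ and $x'=\nabla h(\xi')$, so that $x'\neq x$. Since $\Theta$ contains no line, some $w'\in V_I$ satisfies $m(w')>-\infty$ and $\langle x-x',w'\rangle\ne0$. After adding a small positive multiple of $w'$ to $w$ if necessary, we may assume that $\langle x,w\rangle\ne\langle x',w\rangle$. Take $c\le m(w)$ slightly above the smaller of these two numbers. Then $f_{w,c}$ vanishes at exactly one of $\xi,\xi'$. Hence Lemma 2.2 applies, and we may choose $\tilde f_i\in\mathcal L$.

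Each $\tilde f_i$ is a finite expression in positive multiples $\lambda f_{w,c}$, formed with the operations $s_+$ and $(s\pm s')/2$. Give each occurrence of a function $\lambda f_{w,c}$ its own unused coordinate. Apply Lemma 2.6 to these coordinates in turn, with $g=0$ and with $\lambda\delta$ in place of $\delta$. The coordinate receives the value $\delta(\lambda f_{w,c}+o(1))$, and the $V_I$-component changes by $O(\delta^q)$. Now evaluate the expressions by the operations listed before Lemma 2.4. We may assign the coordinates so that the $i$th result appears in $d_i$. □

Suppose now that $e_0\in I$ and $e_1\notin I$. Let $\rho(\xi)$ be the $e_0$-coordinate of $\xi$, and put $\Omega=\{\xi\in V_I:\rho(\xi)>0\}$. Every compact subset of $\Omega$ satisfies the hypotheses of Lemma 2.7.

**Lemma 2.8** *Let $K\subset\Omega$ be compact, and let $b:K\to V_I$ be continuous with*
$$\rho(b(\xi))=0,\qquad\langle\nabla h(\xi),b(\xi)\rangle<m(b(\xi))\qquad(\xi\in K).$$
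*Then there are attainable mappings $G_\tau:K\to V_I$ with $G_\tau\xi=\xi+\tau b(\xi)+o(\tau)$ as $\tau\downarrow0$.*

*Proof* Call a continuous field $\Omega\to V_I$ *tangent* if the conclusion holds for it on every compact subset of $\Omega$. It suffices to verify this along sequences $\tau_n\downarrow0$, with error at most $\varepsilon\tau_n$ for arbitrary $\varepsilon>0$ and large $n$.

Positive multiples of tangent fields are tangent. So are sums: apply the mappings $G_{\tau_n}$ for the first field, and then those for the second field on the compact set $K\cup\bigcup_{n\ge n_0}G_{\tau_n}(K)\subset\Omega$.

Let $g\ge0$ be continuous, and put
$$\tau=\delta^q,\qquad\delta_1=(\delta/\Lambda)^{1/\beta}=o(\delta).$$
Apply Lemma 2.7 with parameter $\delta_1$, coordinate $e_1$ and function $\rho^{1-1/\beta}g^{1/\beta}$. Then apply $P_{e_1,0}$ and $A$. By (2.3) and homogeneity, the resulting point has the following properties:

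- Its $e_1$-coordinate is $\delta g_\delta$, where $0\le g_\delta\to\tilde g$ and $\tilde g$ is as close to $g$ as we wish.
- The $q$th power of the norm of its $U$-component is $\rho(\xi)^q+o(\tau)$.
- Its other components differ from those of $\xi$ by $O(\delta_1^q)=o(\tau)$.

We continue from this point in two ways.

(a) Erase $e_1$. The $q$th power of the $e_0$-coordinate becomes $\rho^q-\tau\tilde g^q+o(\tau)$. Hence the field $-g^qe_0/(q\rho^{q-1})$ is tangent. That is, $-\psi e_0$ is tangent for every continuous $\psi\ge0$.

(b) Let $w\in V_I$ satisfy $\rho(w)=0$ and $m(w)>-\infty$. Put $f=f_{w,m(w)}$, let $\chi$ be continuous with $0\le\chi\le f$, and take $g=f-\chi$. Apply the projection of Lemma 2.6 with $e=e_1$ and $c=m(w)$. It adds $t_\delta(\tau w+\delta e_1)$, where $t_\delta\to(f-\tilde g)_+$, a function as close to $\chi$ as we wish.

Next apply $A^{-1}$. It preserves the norm of the $U$-component and reduces the $e_1$-coordinate to $O(\delta_1)$. Erasing $e_1$ now lowers the $q$th power of that norm by only $o(\tau)$. Hence
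$$\chi w+\frac{f^q-g^q}{q\rho^{q-1}}\,e_0$$
is tangent. By (a), $\chi w$ is tangent too.

Finally, if $\xi_0\in K$ and $w=b(\xi_0)$, then $f_{w,m(w)}$ is bounded below by a positive number near $\xi_0$. A partition of unity therefore approximates $b$ uniformly on $K$ by sums of positive multiples of fields $\chi w$ as in (b). □

## 3 Main results

**Theorem 3.1** *Let $\Theta$ be a thin subset of a uniformly convex and uniformly smooth Banach space $E$. Let $K\subset E$ be compact, let $T:K\to E$ be continuous and $\Theta$-Fejér, and let $\varepsilon>0$. Then there are closed half-spaces $D_1,\dots,D_N$ containing $\Theta$ such that*
$$\sup_{x\in K}\|\Pi_{D_N}\cdots\Pi_{D_1}x-Tx\|<\varepsilon .$$

*Proof* Take $q$ and $\{v_n\}$ from (1.3). The proof has five steps.

**Step 1.** We remove the points near $\Theta$.

If $x\in K$ is close enough to $\Theta$, then (1.1) and Lemma 2.1 show that every $\Theta$-Fejér mapping moves $x$ by less than $\varepsilon/3$. This applies to $T$ and to every product in the statement. So we may assume that $K\cap\Theta=\emptyset$. Put $K^*=JK$ and $T^*=JTJ^{-1}$. It suffices to approximate $T^*$ uniformly on $K^*$.

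**Step 2.** We choose finitely many displacements.

Let $\xi\in K^*$. By separation, some $w^0\in E^*$ satisfies $\langle\nabla h(\xi),w^0\rangle<m(w^0)$. The convex function
$$w\mapsto h(\xi+w)-h(\xi)-m(w)$$
is therefore negative at small positive multiples of $w^0$. By (2.1) it is nonpositive at $T^*\xi-\xi$, so it is negative at points arbitrarily near $T^*\xi-\xi$.

By compactness there are $\xi_i\in K^*$, $w_i\in E^*$, $c_i\in\mathbb R$ and $0<\varepsilon_i<\varepsilon$, for $1\le i\le n$, such that the open balls $B(\xi_i,\varepsilon_i)$ of $V$ cover $K^*$ and
$$h(\xi+w_i)-h(\xi)<c_i<m(w_i)\qquad\text{for }\xi\in B(\xi_i,3\varepsilon_i),\tag{3.1}$$
$$\|\xi+w_i-T^*\xi\|<\varepsilon\qquad\text{for }\xi\in K^*\cap B(\xi_i,3\varepsilon_i).\tag{3.2}$$

**Step 3.** We record these balls in auxiliary coordinates.

Suppose first that $0\in K^*$. Then $0\notin\Theta$, so $m(w)>0$ for some $w\in E^*$. For a new coordinate $d$, the mapping $P_{d+sw,\,sm(w)}$ omits the value $0$ when $s>0$, and it tends to the identity uniformly on $K^*$ as $s\downarrow0$. In this case we begin by applying it with $s$ small.

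Now apply Lemma 2.7 with new coordinates $e_0,d_0,d_1,\dots,d_n$ and the functions
$$1,\qquad1,\qquad\tfrac32\varepsilon_i-\|\xi-\xi_i\|\quad(1\le i\le n).$$
Follow it by $P_{d_i,0}$ for $1\le i\le n$. If the approximations are close and $\delta$ is small, we obtain an attainable mapping $L:K^*\to V_I$, where $e_1\notin I$, with these properties:

- $\|L\xi-\xi\|<\min_i\varepsilon_i$.
- The $e_0$- and $d_0$-coordinates of $L\xi$ are positive.
- At least one of the coordinates $d_1,\dots,d_n$ of $L\xi$ is positive.
- For $i\ge1$, the $d_i$-coordinate is positive only if $L\xi\in B(\xi_i,2\varepsilon_i)$.

**Step 4.** We show that $T^*$ is attainable in $V$.

Let $a_i$ denote the $d_i$-coordinate. Let $\Omega'\subset\Omega$ be the open set on which $a_0>0$ and $a_i>0$ for some $i\ge1$. On $\Omega'$ define
$$\lambda_i=\frac{(a_i)_+}{\sum_{j\ge1}(a_j)_+},\qquad w=\sum_{i\ge1}\lambda_iw_i,\qquad c=\sum_{i\ge1}\lambda_ic_i,\qquad b=w+\frac{c-\langle\nabla h,w\rangle}{\langle\nabla h,d_0\rangle}\,d_0 .$$
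By (3.1) and the concavity of $m$,
$$\langle\nabla h,b\rangle=c<m(w)=m(b).$$
So Lemma 2.8 applies to $b$ on every compact subset of $\Omega'$.

Let $\Gamma$ replace the $d_0$-coordinate of $\xi$ by $h(\xi)$. By (2.2), $\Gamma$ is a $C^1$-diffeomorphism of $\Omega'$ onto an open set $O\subset V_I$. It carries $b$ to the field $\hat b=w+cd_0$. This field is a locally Lipschitz function of $a_1,\dots,a_n$, and these coordinates are unchanged by $\Gamma$ and by the flow of $\hat b$.

In the Banach space $C(K^*,V_I)$ consider
$$\mathcal O=C(K^*,O),\qquad\mathcal R=\{\Gamma\circ G:\ G:K^*\to\Omega'\text{ is attainable}\}.$$
The set $\mathcal O$ is open, and $\mathcal R$ is relatively closed in it. The field $\Phi\mapsto\hat b\circ\Phi$ is locally Lipschitz on $\mathcal O$. Lemma 2.8, applied on $G(K^*)$, gives the tangency condition of Lemma 2.3 at $\Gamma\circ G$. The solution starting from $\Gamma\circ L$ is
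$$\Phi_t=\Gamma\circ L+t\,\hat b\circ L .$$

We check that $\Phi_t\in\mathcal O$ for $0\le t\le1$. Let $\eta=L\xi$, and evaluate $w$ and $c$ at $\eta$. By (3.1), Step 3 and convexity, $h(\eta+tw)\le h(\eta)+tc$. Hence there is $s\ge0$ with
$$h(\eta+tw+sd_0)=h(\eta)+tc .$$
The point $\eta+tw+sd_0$ lies in $\Omega'$, and $\Gamma$ maps it to $\Phi_t(\xi)$.

By Lemma 2.3, $\Gamma^{-1}\circ\Phi_1$ is attainable. Erase all the coordinates in $I$. The resulting mapping sends $\xi$ to the $E^*$-component of $L\xi$ plus $\sum_i\lambda_i(L\xi)w_i$. By (3.2) and Step 3, it is within $2\varepsilon$ of $T^*$. Since $\varepsilon$ is arbitrary, $T^*$ is attainable.

**Step 5.** We remove the auxiliary coordinates.

Let $S$ be a product of mappings $P_{v,c}$ with directions in some $V_I$. Fix $e\in I$ and put $I'=I\setminus\{e\}$. Let $A_n:V_I\to V_{I'}$ be the linear mapping that is the identity on $V_{I'}$ and sends $e$ to $v_n$. These mappings are uniformly bounded. By (1.3) and homogeneity, $\|A_n\xi\|\to\|\xi\|$ continuously.

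For a factor $P_{v,c}$ of $S$, let $s$ be the $e$-coordinate of $v$ and put
$$c_n'=c-|s|\sup_{z\in\Theta}|\langle z,v_n\rangle| .$$
For large $n$ we have $A_nv\ne0$ and $-\infty<c_n'\le m(A_nv)$, and $c_n'\to c$. If $\xi_n\to\xi$, then
$$P_{A_nv,\,c_n'}\,A_n\xi_n=A_n(\xi_n+t_nv),$$
where $t_n$ minimizes $h(A_n(\xi_n+tv))-c_n't$ over $t\ge0$. These convex functions converge to the strictly convex coercive function $h(\xi+tv)-ct$. Hence $\xi_n+t_nv\to P_{v,c}\xi$.

Replacing each factor in this way gives products $S_n$ with directions in $V_{I'}$ such that $S_nA_n-A_nS\to0$ uniformly on compact sets. Since $A_n$ fixes $E^*$,
$$\sup_{K^*}\|S_n-T^*\|\longrightarrow\sup_{K^*}\|S-T^*\| .$$
After finitely many such replacements, all directions lie in $E^*$. The factors then have the form $J\Pi_DJ^{-1}$ with $D\supset\Theta$, and the theorem follows. □

The half-spaces in Theorem 3.1 depend on $T$. We now show that all of them can be stored in two functions chosen in advance.

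**Theorem 3.2** *Let $E$ be a separable, uniformly convex and uniformly smooth Banach space. Let $\Theta$ be a thin subset whose closed linear span has infinite codimension. Then there are lower semicontinuous convex functions $f,g:E\to[0,\infty]$, each vanishing exactly on $\Theta$, with the following property.*

*For every compact $K\subset E$, every continuous $\Theta$-Fejér mapping $T:K\to E$ and every $\varepsilon>0$, there are $r_1,\dots,r_N>0$ with $\sum_nr_n<\varepsilon$ such that the iteration*
$$x_{n+1}=J^g_{r_n}J^f_{r_n}x_n,\qquad1\le n\le N,\tag{3.3}$$
*satisfies $\|x_{N+1}-Tx_1\|<\varepsilon$ for every $x_1\in K$.*

*Proof* Fix $z_0\in\Theta$. The set $\Delta_n=\{x:\phi(z_0,x)\le n\}$ is invariant under all $\Theta$-Fejér mappings, and it lies in the ball of radius $R_n=\|z_0\|+\sqrt n$ about $0$.

Let $M_1$ be the closed span of $\Theta$. Choose unit vectors $b_n\notin M_n$ such that the subspaces $M_{n+1}=M_n+\mathbb Rb_n$ have dense union. Choose a sequence $(w_n,c_n)$ that is dense in
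$$\{(w,c)\in E^*\times\mathbb R:\ \|w\|=1,\ c\le m(w)\}$$
and repeats each of its terms infinitely often. Put $D_n=\{x:\langle x,w_n\rangle\ge c_n\}$. For numbers $\sigma_n>0$ to be chosen, with $\sigma_nR_n\to0$, define
$$H_n=\{y+tb_n:\ y\in M_n,\ t\ge\sigma_n(c_n-\langle y,w_n\rangle)\},\qquad U_n=\Pi_{M_n}\Pi_{H_n}.$$
The set $H_n$ is a closed half-space of $M_{n+1}$, and $H_n\cap M_n=D_n\cap M_n\supset\Theta$.

**Step 1.** We find integers $N_n$, each chosen once $\sigma_n$ is known, such that $U_n^{N_n}\to\Pi_D$ continuously along every subsequence on which $D_n=D$ is fixed.

Write $(w,c)=(w_n,c_n)$, and let $x\in\Delta_n$. By the optimality condition for $\Pi_{H_n}$, the functional $J\Pi_{H_n}x-Jx$ agrees on $M_{n+1}$ with
$$y+tb_n\mapsto\lambda\big(t+\sigma_n\langle y,w\rangle\big)$$
for some $\lambda\ge0$. Evaluation at $b_n$ gives $\lambda\le2R_n$. Also, $\Pi_{M_n}y$ is the unique point of $M_n$ whose image under $J$ agrees with $Jy$ on $M_n$. Hence, for $k\ge1$,
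$$U_n^kx=\gamma_n(s_k),\qquad\gamma_n(s)=\Pi_{M_n}J^{-1}(Jx+sw),$$
where $s_0=0$ and $0\le s_{k+1}-s_k\le2R_n\sigma_n$. If $k\ge1$ and $U_n^kx\in D_n$, then $s_{k+1}=s_k$. By the monotonicity of $J$, the function $s\mapsto\langle\gamma_n(s),w\rangle$ is nondecreasing.

The points $y\in\Delta_n\cap M_n$ with $\langle y,w\rangle\le c-1/n$ stay a positive distance from $H_n$. By Lemma 2.1, $U_n$ lowers $\phi(z_0,y)$ at these points by at least a fixed positive amount. So we can choose $N_n\ge1$ with
$$\langle U_n^{N_n}x,w\rangle>c-1/n\qquad\text{for all }x\in\Delta_n.\tag{3.4}$$

Now keep $(w,c)$ fixed, and let the starting points converge to $x$ as $n\to\infty$. Since the $M_n$ have dense union, $\gamma_n(s)\to\gamma(s)=J^{-1}(Jx+sw)$ continuously. The function $\langle\gamma(s),w\rangle$ is strictly increasing, and $\Pi_Dx=\gamma(s^*)$, where $s^*$ is the least $s\ge0$ with $\gamma(s)\in D$.

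If $0\le s<s^*$, then (3.4) gives $s_{N_n}>s$ for large $n$. If $s>s^*$, then $\gamma_n(s)\in D$ for large $n$, so $s_{N_n}\le s+2R_n\sigma_n$. Thus $s_{N_n}\to s^*$, which proves the claim.

**Step 2.** We record a penalty estimate. Given $n$ and $\varepsilon'>0$, the following holds for all sufficiently small $\delta>0$.

Let $X\ni z_0$ be closed and convex, let $x\in\Delta_n$, and let $\psi\ge\operatorname{dist}(\cdot,X)/\delta$ be lower semicontinuous and convex. If some $y'$ satisfies
$$\|y'-\Pi_Xx\|\le\delta,\qquad\psi(y')\le2\delta,\tag{3.5}$$
then $\|J_1^\psi x-\Pi_Xx\|\le\varepsilon'$.

Indeed, for $u=J^\psi_1x$, comparison with $y'$ gives
$$\psi(u)+\tfrac12\phi(u,x)\le\tfrac12\phi(\Pi_Xx,x)+O(\delta),$$
with constants depending only on $R_n$. So $u$ is bounded and lies within $O(\delta)$ of a point $u'\in X$. By Lemma 2.1,
$$\phi(u',\Pi_Xx)\le\phi(u',x)-\phi(\Pi_Xx,x)=O(\delta),$$
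and the estimate follows.

**Step 3.** We define $f$ and $g$.

Start with $\sigma_1=1$. Once $\sigma_n$ is known, take $N_n$ from Step 1. By uniform continuity there is $\varepsilon_n'>0$ with the following property: if two self-mappings of $\Delta_n$ are within $\varepsilon_n'$ of $\Pi_{H_n}$ and $\Pi_{M_n}$, then the $N_n$th power of their product is within $1/n$ of $U_n^{N_n}$ on $\Delta_n$.

Take $\delta_n<1$ from Step 2 for this $\varepsilon_n'$, with $\{\delta_n\}$ decreasing. Then choose positive numbers $\tau_n$, $\beta_n$, $\sigma_{n+1}$, in this order, so that
$$N_n\tau_n\le\frac1n,\qquad\tau_n(2R_n+1)\Big(1+\sum_{j<n}\beta_j\Big)\le\delta_n,\qquad\beta_n=\frac1{\tau_n\delta_n},\tag{3.6}$$
$$\sigma_{n+1}\big(|c_{n+1}|+R_{n+1}+1\big)\le2^{-n-1}\delta_n/\beta_n.\tag{3.7}$$
Then $\beta_n\ge1$, the sequence $\{\beta_n\}$ is increasing, and $\sigma_nR_n\to0$. Put
$$f=\operatorname{dist}(\cdot,\Theta)+\sum_j\beta_j\operatorname{dist}(\cdot,H_j),\qquad g=\operatorname{dist}(\cdot,\Theta)+\sum_j\beta_j\operatorname{dist}(\cdot,M_j).$$
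Both functions are convex and lower semicontinuous, and they vanish exactly on $\Theta$.

**Step 4.** We show that $J^f_{\tau_n}$ and $J^g_{\tau_n}$ are within $\varepsilon_n'$ of $\Pi_{H_n}$ and $\Pi_{M_n}$ on $\Delta_n$.

Let $x\in\Delta_n$. For $\psi=\tau_ng$ and $X=M_n$, take $y'=\Pi_{M_n}x$. The terms of $g$ with $j\ge n$ vanish at $y'$, so (3.6) gives (3.5).

For $\psi=\tau_nf$ and $X=H_n$, put $y_n=\Pi_{H_n}x$ and
$$y_j=y_{j-1}+\sigma_j\big(c_j-\langle y_{j-1},w_j\rangle\big)_+b_j\in H_j\qquad(j>n).$$
By (3.7) and induction, $\|y_j\|\le R_n+1$, and $\{y_j\}$ converges to a point $y'$ with
$$\|y'-y_j\|\le2^{-j}\delta_j/\beta_j\qquad(j\ge n).$$
Hence $\sum_{j\ge n}\beta_j\operatorname{dist}(y',H_j)\le\delta_n$. By (3.6), the remaining terms contribute at most $\delta_n$ to $\tau_nf(y')$. So (3.5) holds again, and Step 2 applies in both cases.

**Step 5.** We conclude.

By Steps 1, 3 and 4, each $\Pi_{D_j}$ is a continuous limit of mappings $(J^g_{\tau_n}J^f_{\tau_n})^{N_n}$ along a subsequence, and their total step sizes $N_n\tau_n$ tend to zero. The same is then true of finite products of the $\Pi_{D_j}$. Since $P_{w,c}$ depends continuously on $(w,c)$, the half-spaces in Theorem 3.1 can be taken from $\{D_j\}$. This proves the theorem. □

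Every mapping is continuous on finite sets, and (1.1) passes to pointwise limits. We therefore obtain an exact description, with no continuity or closedness assumption.

**Corollary 3.3** *Let $\Theta$ be thin. In the topology of pointwise convergence on $E$, the following two families have the same closure, namely the set of all $\Theta$-Fejér self-mappings of $E$:*

1. *the products of resolvents of maximal monotone operators $B$ with $\Theta\subset B^{-1}0$;*
2. *the products of generalized projections onto half-spaces containing $\Theta$.*

*Under the assumptions of Theorem 3.2, the products in (3.3) have this closure too. It contains every relatively quasi-nonexpansive mapping $T:E\to E$ with $F(T)=\Theta$.*

Some smallness of $\Theta$ is necessary, even if all resolvents are allowed.

**Theorem 3.4** *Let $E$ be uniformly convex and uniformly smooth. Let $\Theta\ne E$ be a closed convex set whose closed affine hull has finite codimension $k$, and suppose that $\Theta$ has nonempty interior relative to this hull. Then some continuous $\Theta$-Fejér mapping on a compact set is not a uniform limit of products of resolvents of maximal monotone operators $B$ with $\Theta\subset B^{-1}0$.*

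*Proof* Let $\Theta$ contain the relative closed ball of radius $a>0$ about $z_0$. For $z\in E$ put $h_z(\xi)=\frac12\phi(z,J^{-1}\xi)$. This is a convex function with gradient $J^{-1}\xi-z$.

For an orbit $x_0,\dots,x_N$ of such a product, write $\xi_j=Jx_j$ and $\zeta_j=\xi_{j-1}-\xi_j$. Monotonicity gives
$$\langle x_j-z,\zeta_j\rangle\ge0\qquad(z\in\Theta).\tag{3.8}$$
Hence $h_z$ is nonincreasing along the polygonal path $\xi_0,\dots,\xi_N$ for every $z\in\Theta$.

(a) Suppose that $k\ge1$. Let $Z\subset E^*$ be the $k$-dimensional annihilator of $\Theta-z_0$, and put
$$\Sigma=\{\zeta\in Z:\ h_{z_0}(Jz_0+\zeta)=1\},\qquad K=J^{-1}(Jz_0+\Sigma).$$
The set $\Sigma$ bounds a convex neighbourhood of $0$ in $Z$. Each $h_z$ with $z\in\Theta$ is constant on $JK$. So a constant mapping $T:K\to K$ is $\Theta$-Fejér.

Suppose that products converge to $T$ uniformly on $K$. Along their polygonal paths $\xi(t)$, the functions $h_z$ then vary by $o(1)$, uniformly for $z$ in the relative ball. Since $h_z-h_{z_0}$ is affine with linear part $z_0-z$, we get
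$$\operatorname{dist}(\xi(t)-Jz_0,Z)\to0,\qquad h_{z_0}(\xi(t))\to1,$$
uniformly in $t$ and in the starting point.

Apply a bounded linear projection onto $Z$ to $\xi(t)-Jz_0$. For a sufficiently good approximation, this gives a homotopy in $Z\setminus\{0\}$ from the inclusion of $\Sigma$ to a mapping into a small ball that misses $0$. This is impossible.

(b) Suppose that $k=0$. Choose $x\notin\Theta$ and then $x'\ne x$ so close to $x$ that $\phi(x',\Pi_\Theta x)>\phi(x',x)$. On $K=\{x,x'\}$ define $Tx=\Pi_\Theta x$ and $Tx'=x'$. Suppose that products converge to $T$, and mark the orbit of $x'$ by primes. By (3.8),
$$a\|\zeta_j\|\le\langle x_j-z_0,\zeta_j\rangle\le h_{z_0}(\xi_{j-1})-h_{z_0}(\xi_j),$$
and the same holds with primes. So $\sum_j\|\zeta_j\|$ stays bounded, while $\sum_j\|\zeta_j'\|\to0$ and $\max_j\|x_j'-x'\|\to0$. Convexity and monotonicity give
$$h_{x'}(\xi_j)-h_{x'}(\xi_{j-1})\le\langle x'-x_j,\zeta_j\rangle\le\langle x'-x_j',\zeta_j\rangle+\langle x_j'-x_j,\zeta_j'\rangle .$$
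Summing and passing to the limit yields $\phi(x',\Pi_\Theta x)\le\phi(x',x)$, a contradiction. □

**Remark 3.5** The results compare with earlier work as follows.

1. A single resolvent satisfies a two-point inequality that characterizes it [4, 10]. For thin $\Theta$, Corollary 3.3 shows that the closure of the products retains only (1.1).
2. The constructions in [11, 12, 17] steer one orbit at a time, and the approximations in [2, 15] are limited to 1-Lipschitz functions. Theorem 3.2 steers all orbits from a compact set simultaneously, and its targets need not be Lipschitz.
3. In a Hilbert space all the products are nonexpansive, so the conclusions of Theorems 3.1 and 3.2 fail. We do not treat non-Hilbert spaces without a sequence as in (1.3).
4. We give no bound on the number of factors. Theorem 3.2 uses small steps, so it does not conflict with convergence theorems that assume $r_n\ge d>0$, such as those in [18, 20].

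## 4 Applications

### 4.1 Application to $L^p$ spaces

Let $1<p<\infty$, $p\ne2$ and $q=p/(p-1)$.

**Corollary 4.1** *A nonempty closed convex set $\Theta$ is thin, and so Theorem 3.1 applies, in each of the following cases:*

1. *$E=L^p(\mu)$ is infinite-dimensional, and $\Theta$ is compact or order bounded.*
2. *$E=\ell_p$, the set $\Theta$ contains no line, and its closed span has infinite codimension.*

*Theorem 3.2 applies in case 2. It also applies in case 1 when $E$ is separable and the closed span of $\Theta$ has infinite codimension, for example when $\Theta$ is a point or a polytope.*

*Proof* In case 1, take disjointly supported unit vectors $v_n\in L^q(\mu)$. The norm of the restriction of a fixed function in $L^p$ or $L^q$ to the support of $v_n$ tends to zero. This gives both limits in (1.3).

In case 2, the annihilator of $\Theta$ is infinite-dimensional. Take in it a unit vector $v_n$ whose first $n$ entries vanish. □

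For bounded symmetric sets the condition is exact.

**Corollary 4.2** *Let $\Theta\subset\ell_p$ be nonempty, bounded, closed and convex, with $\Theta=-\Theta$. The conclusion of Theorem 3.1 holds for all $K$, $T$ and $\varepsilon$ if and only if the linear span of $\Theta$ has infinite algebraic codimension. The same criterion holds when the half-space projections are replaced by arbitrary resolvents of maximal monotone operators $B$ with $\Theta\subset B^{-1}0$.*

*Proof* Put $|v|_\Theta=\sup_{z\in\Theta}\langle z,v\rangle$.

Suppose first that for each $n$ there is a unit vector $v_n\in\ell_q$ whose first $n$ entries vanish, with $|v_n|_\Theta\le1/n$. Then $\Theta$ is thin. Its span has infinite codimension. Otherwise Baire's theorem would give a finite-dimensional ball $B_0$ such that $\Theta+B_0$ is a neighbourhood of $0$, although $v_n\to0$ uniformly on this set.

In the remaining case, $|\cdot|_\Theta$ is equivalent to the norm on a closed subspace of finite codimension. Its kernel $Z$ is then finite-dimensional, and $|v|_\Theta\ge a\operatorname{dist}(v,Z)$ for some $a>0$. By the bipolar theorem, $\Theta$ contains the ball of radius $a$ in the subspace annihilated by $Z$. So its span has finite codimension, and Theorem 3.4 applies. □

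**Example 4.3** The exclusion of lines cannot be dropped. Let $u_1,u_2$ be the first two basis vectors of $\ell_p$, and let $\Theta=\mathbb Ru_1$. A maximal monotone operator with $\Theta\subset B^{-1}0$ has range in $u_1^\perp$ and is invariant under translation along $u_1$. Its resolvents therefore commute with the reflection of the first entry. The mapping that fixes $u_1+u_2$ and sends $-u_1+u_2$ to $-u_1-u_2$ is $\Theta$-Fejér, but it does not commute with this reflection. So it cannot be approximated.

### 4.2 Application to proximal methods for convex functions

One might hope to recover the Hilbert space theory of (3.3) by changing the metric. This is impossible in general.

**Corollary 4.4** *Let $E$, $\Theta$, $f$ and $g$ be as in Theorem 3.2. The products in (3.3) are not equicontinuous at any point outside $\Theta$. No norm-continuous metric on $E$ makes all the mappings $J^g_rJ^f_r$, $r>0$, nonexpansive.*

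*Proof* Let $x\notin\Theta$. As in Step 2 of the proof of Theorem 3.1, there is $w\ne0$ with $h(Jy+w)-h(Jy)<m(w)$ for all $y$ near $x$. For such $y\ne x$, the mapping
$$x\mapsto x,\qquad y\mapsto J^{-1}(Jy+w)$$
is $\Theta$-Fejér on $\{x,y\}$. By Theorem 3.2, it is a limit of products in (3.3). Letting $y\to x$ disproves equicontinuity at $x$. A metric $d$ as in the statement would satisfy
$$d\big(x,J^{-1}(Jy+w)\big)\le d(x,y)\to0,$$
which contradicts $w\ne0$. □

**Remark 4.5** For $\Theta=\{0\}$, two functions are the fewest possible. Suppose that the products of the resolvents of one function $f$, minimized at $0$, were pointwise dense in the $\Theta$-Fejér mappings. Since $f(J^f_rx)\le f(x)$ and $f$ is lower semicontinuous, we would have $f(y)\le f(x)$ whenever $\|y\|\le\|x\|$. So $f$ would be a function of the norm, and every $J_r^fx$ would be a multiple of $x$. Such products are not dense.
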